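# Linear Fusion of Probability Density Functions: A Proof Without Cauchy's Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that several probability density functions (pdfs) are fused so that the aggregate probability of each event depends only on that event and on the probabilities the agents assign to it. Koliander, El-Laham, Djurić, and Hlawatsch proved that the fusion rule is then a fixed convex combination of the agent pdfs and one further pdf. We give a short, self-contained proof of this theorem and of the accompanying characterization of linear pooling. The classical method reduces the problem to Cauchy's functional equation. We instead move a small probability mass from one event to another and read off that the aggregate pdf responds to each agent at a constant rate. Apart from elementary integration, the only tool is the intermediate value theorem.

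## I. Introduction

Weighted averaging is the most common way to merge probability distributions. Its standard justification is axiomatic: it is essentially the only rule that can be evaluated one event at a time. The present paper gives an elementary proof of this fact for pdfs.

### A. Motivation

For pdfs, the characterization is due to Koliander, El-Laham, Djurić, and Hlawatsch [1, Theorems 1 and 2]. Their article is partly a survey and does not label any one result as its main theorem. We take this characterization to be the main theorem: it opens the axiomatic analysis of [1], occupies its first two appendices, and underlies its Theorems 8, 10, and 11 and Lemma 9. The optimization and supra-Bayesian results of [1] are not treated here.

### B. Approaches to the Characterization Problem

The *functional equation approach* goes back to Aczél and Wagner [2] and McConway [3]. Aczél, Ng, and Wagner [4] and Genest [5] removed the assumption that unanimous zero probabilities are preserved. In this approach, one shows that the functions attached to different events agree up to constants, that the common function is additive, and that a bounded additive function is linear. The proof in [1] is of this type. Genest [6] had earlier characterized linear pooling of densities under a pointwise, rather than eventwise, hypothesis.

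A second line of work exploits *nonatomicity*. Mongin [7] showed that a Pareto condition forces affine aggregation of a fixed collection of nonatomic probabilities. Marinacci [8] showed that such a probability is identified by information about which events are equally likely; see also [9]. These results concern fixed measures, whereas we need weights that are the same for all inputs.

Our proof borrows one idea from each line. Identity (6) below is the starting point of the functional equation approach. Showing that a ratio of densities is constant by comparing two sets of equal mass is also an old device. It is familiar from the du Bois-Reymond lemma in the calculus of variations and is close in spirit to [8]. We use no theorem from [1]–[9].

### C. Contributions and Paper Organization

The theorems are those of [1], with no added assumption. Our contribution is the proof, which has two features:

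- A single exchange of probability mass yields both linearity and the fact that the weights do not depend on the event or on the inputs. No functional equation is solved.
- The additional pdf does not have to be constructed. It is what remains when the weighted agent pdfs are subtracted from the aggregate.

Section II describes the setting. Section III states the axioms and theorems and compares our proof with earlier ones. Section IV concludes. Complete proofs are given in Appendices A and B.

### D. Notation

Vectors with $K$ entries are set in boldface, $\mathbf e_k$ is the $k$th unit vector, and $\mathbf 1$ is the all-one vector. Integrals and inequalities involving vectors are taken entrywise. Relations between functions hold almost everywhere, and we omit the differential in integrals.

## II. Probabilistic Opinion Pooling

### A. Basic Framework

Let $\Theta\subseteq\mathbb R^d$ have positive Lebesgue measure. An *event* is a measurable subset of $\Theta$, and it is *nonnull* if its measure is positive. A *profile* $\mathbf q=(q_1,\dots,q_K)$ lists the pdfs on $\Theta$ held by $K$ agents. A *pooling function* $g$ assigns a pdf $g[\mathbf q]$ to every profile. No continuity or measurability is required of the map $g$. We write $Q_k(\mathcal A)=\int_{\mathcal A}q_k$ and $Q(\mathcal A)=\int_{\mathcal A}g[\mathbf q]$.

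We will use the following intermediate value property.

**(IV)** *If $f\ge0$ is integrable on an event $\mathcal S$ and $0<t<\int_{\mathcal S}f$, then some event $\mathcal A\subseteq\mathcal S$ satisfies $\int_{\mathcal A}f=t$.*

Indeed, the integral of $f$ over $\mathcal S\cap\{\|\theta\|\le R\}$ is continuous in $R$, vanishes at $R=0$, and tends to $\int_{\mathcal S}f$.

Every nonnull event $\mathcal A$ carries a pdf $p_{\mathcal A}$ that vanishes outside $\mathcal A$, namely, the normalized indicator of a subset of finite positive measure. Applying (IV) to $p_{\mathcal A}$ shows that $\mathcal A$ can be partitioned into any finite number of nonnull events.

Nothing else about Lebesgue measure is needed. For any nonzero $\sigma$-finite nonatomic reference measure, (IV) is Sierpiński's theorem [10], and our proofs apply unchanged. This covers the extension mentioned in a footnote of [1].

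### B. Pooling Functions

A *generalized linear pooling function* has the form

$$
g[\mathbf q]=w_0q_0+\sum_{k=1}^K w_kq_k, \tag{1}
$$

where $q_0$ is a fixed pdf and $w_0,\dots,w_K$ are fixed nonnegative weights with sum one. It is a *linear pooling function* if $w_0=0$.

## III. The Axiomatic Approach

### A. Axioms

We keep the numbering of [1]. Each axiom is imposed on all profiles.

**Axiom 1 (Symmetry).** Permuting the agents does not change $g[\mathbf q]$.

**Axiom 2 (Zero Preservation).** If $Q_1(\mathcal A)=\dots=Q_K(\mathcal A)=0$, then $Q(\mathcal A)=0$.

**Axiom 3 (Unanimity Preservation).** Every pdf $p$ satisfies $g[p,\dots,p]=p$.

**Axiom 4 (Strong Setwise Function Property).** One function $h\colon[0,1]^K\to[0,1]$ gives $Q(\mathcal A)=h\big(\int_{\mathcal A}\mathbf q\big)$ for all events and profiles.

**Axiom 5 (Weak Setwise Function Property).** Each event $\mathcal A$ has a function $h_{\mathcal A}\colon[0,1]^K\to[0,1]$ such that, for all profiles,

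$$
\int_{\mathcal A}g[\mathbf q]=h_{\mathcal A}\Big(\int_{\mathcal A}\mathbf q\Big). \tag{2}
$$

**Axiom 6 (Likelihood Principle).** For a fixed function $H\ge0$, the pdf $g[\mathbf q]$ is the normalization of $\theta\mapsto H(\mathbf q(\theta))$.

**Axiom 7 (Weak Likelihood Principle).** For fixed functions $H_\theta\ge0$, the pdf $g[\mathbf q]$ is the normalization of $\theta\mapsto H_\theta(\mathbf q(\theta))$.

We refer to these axioms as A1–A7.

### B. Relations between Axioms and Pooling Functions

**Theorem 1** ([1, Theorem 1])**.** *A linear pooling function satisfies A2–A7, and it satisfies A1 exactly when $w_1=\dots=w_K=1/K$. For any pooling function $g$, the following are equivalent:*

*(i) $g$ is a linear pooling function;*

*(ii) $g$ satisfies A4;*

*(iii) $g$ satisfies A5 and A2;*

*(iv) $g$ satisfies A5 and A3.*

Versions of (i)–(iii) for discrete distributions and general probability measures appear in [3] and [5]; for (iv) in the discrete case, see [11]. In Appendix B, we obtain Theorem 1 in a few lines from the next result.

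**Theorem 2** ([1, Theorem 2])**.** *A pooling function satisfies A5 if and only if it is a generalized linear pooling function. Such a function also satisfies A7, and it satisfies A1 exactly when $w_1=\dots=w_K$.*

The counterparts in [4] and [5] can involve negative weights. We prove Theorem 2 in Appendix A.

The idea is that A5 makes the aggregate probability of a disjoint union $\mathcal A\cup\mathcal B$ blind to whether an agent places extra mass in $\mathcal A$ or in $\mathcal B$. The aggregate therefore cannot respond to that agent more strongly in one place than in another. Since $\mathcal A$ and $\mathcal B$ can be small, we can even use one profile on $\mathcal A$ and a different profile on $\mathcal B$. This makes the rate of response independent of the profile as well.

### C. Comparison with Earlier Proofs

Table I shows what replaces each part of the proof in [1].

| Task | Proof in [1] | Present proof |
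|---|---|---|
| Relate different events | Identify $h_{\mathcal A}$ and $h_{\mathcal B}$ for overlapping events, link other pairs through a third event, and treat trivial events separately | One exchange of mass |
| Obtain linearity | Prove additivity, extend from the cube to $\mathbb R^K$, and cite the theorem on bounded additive functions | The same exchange |
| Obtain $w_0q_0$ | Glue two densities to represent $h_{\mathcal A}(\mathbf 0)$, take two limits of events, separate the case $w_0=1$, and verify an auxiliary pooling function | Subtract $\sum_k w_kq_k$ and check signs |

*Table I: Comparison of the two proofs.*

The shortest earlier route that we know is to adapt the method of [4], [5] to pdfs. One treats (6) as a Pexider equation, shows that the functions $h_{\mathcal A}-h_{\mathcal A}(\mathbf 0)$ agree across events, shows that the common function is additive, and solves Cauchy's equation on a restricted domain using boundedness. Step 1 of Appendix A replaces all three stages by one contradiction.

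The theorem on bounded additive functions is not concealed in that step, which uses no bound on $h_{\mathcal A}$. In fact, Steps 1 and 2 prove the affine form (8) for *every* map from profiles to integrable real functions that satisfies (2) with real-valued $h_{\mathcal A}$. On a finite space with at least two points, that statement is false: take $K=1$ and $g[q](\theta)=\varphi(q(\theta))$ with $\varphi$ additive and discontinuous.

## IV. Concluding Remarks

For pdfs, the characterization of linear and generalized linear pooling follows from comparing two placements of the same probability mass. Working with densities simplifies the problem, because the ratio of output change to input change is defined pointwise and masses can be matched exactly. For the same reason, the argument is specific to the nonatomic setting of [1] and does not replace the classical proofs for finite spaces.

## Appendix A: Proof of Theorem 2

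### A. Axioms Satisfied by the Generalized Linear Pooling Function

The function (1) satisfies A5 and A7 with

$$
h_{\mathcal A}(\mathbf x)=w_0\int_{\mathcal A}q_0+\sum_{k=1}^Kw_kx_k,
\qquad
H_\theta(\mathbf x)=w_0q_0(\theta)+\sum_{k=1}^Kw_kx_k. \tag{3}
$$

Interchanging agents $j$ and $k$ changes (1) by $(w_j-w_k)(q_k-q_j)$. This vanishes for all profiles exactly when $w_j=w_k$, which proves the claim about A1.

### B. Converse Statement

Let $g$ satisfy A5. A *move of agent $k$* is a change from a profile $\mathbf q$ to a different profile $\mathbf q+u\,\mathbf e_k$, where $u$ is a function on $\Theta$. Its *response* is

$$
v=g[\mathbf q+u\,\mathbf e_k]-g[\mathbf q].
$$

Since $u\ne0$ and $\int_\Theta u=0$, the event $\{u>0\}$ is nonnull. The *rate* of the move is the real-valued function $\rho=v/u$ on this event.

#### Step 1: All rates of agent $k$ equal one constant

Consider two moves of agent $k$, possibly identical, with data $(\mathbf q,u,v,\rho)$ and $(\tilde{\mathbf q},\tilde u,\tilde v,\tilde\rho)$. We claim that

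$$
\operatorname{ess\,sup}\rho\le\operatorname{ess\,inf}\tilde\rho. \tag{4}
$$

If not, there is a real number $c$ for which both

$$
\mathcal S=\{u>0,\ v>cu\}
\quad\text{and}\quad
\mathcal T=\{\tilde u>0,\ \tilde v<c\tilde u\}
$$

are nonnull. We shrink these events, keeping them nonnull. First we make them disjoint: if $\mathcal S\cap\mathcal T$ is null, we remove it, and otherwise we replace $\mathcal S$ and $\mathcal T$ by two disjoint nonnull parts of it. Then, by (IV), we make $\int_{\mathcal S}(u+\sum_jq_j)$ and $\int_{\mathcal T}(\tilde u+\sum_j\tilde q_j)$ smaller than $1/3$.

Take $0<t<\min\{\int_{\mathcal S}u,\int_{\mathcal T}\tilde u\}$. By (IV), there are events $\mathcal A\subseteq\mathcal S$ and $\mathcal B\subseteq\mathcal T$ with $\int_{\mathcal A}u=\int_{\mathcal B}\tilde u=t$. The definitions of $\mathcal S$ and $\mathcal T$ give

$$
\int_{\mathcal A}v>ct>\int_{\mathcal B}\tilde v. \tag{5}
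$$

The event $\mathcal C=(\mathcal A\cup\mathcal B)^c$ contains $\mathcal S\setminus\mathcal A$ and is therefore nonnull. For $\mathbf a,\mathbf b\ge\mathbf 0$ with $\mathbf a+\mathbf b\le\mathbf 1$, applying (2) to the profile $\mathbf a\,p_{\mathcal A}+\mathbf b\,p_{\mathcal B}+(\mathbf 1-\mathbf a-\mathbf b)\,p_{\mathcal C}$ yields

$$
h_{\mathcal A}(\mathbf a)+h_{\mathcal B}(\mathbf b)=h_{\mathcal A\cup\mathcal B}(\mathbf a+\mathbf b). \tag{6}
$$

Put $\mathbf x=\int_{\mathcal A}\mathbf q$ and $\mathbf y=\int_{\mathcal B}\tilde{\mathbf q}$. The number $t$ and all entries of $\mathbf x$ and $\mathbf y$ are below $1/3$. Hence (6) applies to both $(\mathbf x+t\mathbf e_k,\mathbf y)$ and $(\mathbf x,\mathbf y+t\mathbf e_k)$, with the same right-hand side. It follows that

$$
\int_{\mathcal A}v
\overset{(2)}{=}h_{\mathcal A}(\mathbf x+t\mathbf e_k)-h_{\mathcal A}(\mathbf x)
\overset{(6)}{=}h_{\mathcal B}(\mathbf y+t\mathbf e_k)-h_{\mathcal B}(\mathbf y)
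\overset{(2)}{=}\int_{\mathcal B}\tilde v. \tag{7}
$$

This contradicts (5) and proves (4). Because the two moves can be interchanged in (4), all rates of agent $k$ are almost everywhere equal to one real number $w_k$.

#### Step 2: Subtract the weighted agent pdfs

Every move of agent $k$ satisfies $v=w_ku$ on all of $\Theta$:

- On $\{u>0\}$, this is Step 1.
- On $\{u<0\}$, it is Step 1 applied to the reverse move, which has change $-u$ and response $-v$.
- On $\{u=0\}$, we have $v=0$, because by (2) the integral of $v$ over every subevent is zero.

Thus no move changes $r=g[\mathbf q]-\sum_{k=1}^Kw_kq_k$. Any two profiles are joined by at most $K$ moves, so

$$
g[\mathbf q]=r+\sum_{k=1}^Kw_kq_k \tag{8}
$$

for one integrable function $r$ and all profiles $\mathbf q$.

#### Step 3: Check the signs

Let $w_0=\int_\Theta r$. Integrating (8) gives $\sum_{k=0}^Kw_k=1$. Now partition $\Theta$ into $n\ge2$ nonnull events $\mathcal A_1,\dots,\mathcal A_n$.

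If all agents hold $p_{\mathcal A_i^c}$, then (8) shows that $r=g[\mathbf q]\ge0$ on $\mathcal A_i$. Hence $r\ge0$ on $\Theta$.

If agent $k$ alone switches to $p_{\mathcal A_i}$, then $0\le Q(\mathcal A_i)=\int_{\mathcal A_i}r+w_k$. Summing these inequalities over $i$ gives $w_0+nw_k\ge0$. Since $n$ is arbitrary, $w_k\ge0$.

Set $q_0=r/w_0$ if $w_0>0$. If $w_0=0$, then $r=0$ and any pdf serves as $q_0$. In both cases, (8) is (1). ∎

## Appendix B: Proof of Theorem 1

### A. Axioms Satisfied by the Linear Pooling Function

For $w_0=0$, the functions in (3) do not depend on $\mathcal A$ or $\theta$, so A4–A7 hold. The formula $Q=\sum_{k=1}^Kw_kQ_k$ with $\sum_{k=1}^Kw_k=1$ gives A2 and A3. The claim about A1 follows from Theorem 2. In particular, (i) implies (ii), (iii), and (iv).

### B. Equivalence Statement

Each of (ii)–(iv) implies A5, so $g$ has the form (1) by Theorem 2. Choose an event $\mathcal A$ such that $\mathcal A$ and $\mathcal A^c$ are nonnull, and let all agents hold $p_{\mathcal A^c}$. Then $Q(\mathcal A)=w_0\int_{\mathcal A}q_0$.

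This number is zero in each case: under (ii) because $Q(\mathcal A)=h(\mathbf 0)=Q(\emptyset)$, under (iii) by A2, and under (iv) by A3. In the same way, $w_0\int_{\mathcal A^c}q_0=0$. Adding the two equations gives $w_0=0$, which is (i). ∎
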